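# The Communication and Memory Cost of Optimal Variance Reduction in Online Controlled Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient covariate adjustment evaluates a nonlinear function of everything known about a user, so the user's records must first be brought together. Linear adjustment needs only totals. We determine the efficiency bound between these extremes.

Suppose the records of $n$ i.i.d. units are split between two sites. The sites share a random seed and exchange $R$ bits per unit, and one of them reports the estimate. For every fixed joint law and every $R\ge0$, we give the exact local asymptotic minimax variance for finite-variance count and ratio metrics, under one-way or interactive communication. It is the value of a variational problem about a single unit. The estimator attaining it is tuned to the law; for finite-valued records, a small pilot sample suffices to come arbitrarily close. The theorem holds for any differentiable functional. It therefore gives a single-letter solution to the local form of the classical two-terminal estimation problem when one terminal is the decoder.

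We also study logs read in a fixed number of blocks whose joint density is bounded above and below. If passes times memory is $o(n)$, no algorithm improves on the best adjustment that is additive over blocks. For discrete event logs, this is linear regression adjustment.

## 1 Introduction

Covariates that are independent of the treatment can make an A/B test much more sensitive. The standard tool is linear adjustment, known as CUPED (Deng et al., 2013). Jin and Ba (2021) showed how to reach the semiparametric efficiency bound for count and ratio metrics by adjusting with a consistent regression estimate. They also proposed a linear method for ratio metrics as a computationally cheap alternative.

The two methods differ in cost even after the regression has been learned. Under a stable denominator, the efficient estimator evaluates a function $g(X_i,Z_i)$ of each user's history $X_i$ and in-experiment activity $Z_i$. These may be held in different systems or scattered through a log. Evaluating $g$ then calls for a join, or for state kept on every user. A linear adjustment can be computed from separate totals. Classical efficiency theory ignores this difference, and does not say whether a clever sketch could deliver the nonlinear gain cheaply. We ask:

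*Given $R$ bits per unit for bringing each unit's records together, what is the smallest variance with which the treatment effect can be estimated?*

We answer in the local asymptotic minimax sense, for i.i.d. units from a fixed law.

1. **Two sites.** When the sites share a seed and one of them reports, the answer is the quantity $V(R)$ in (4). No protocol does better (Theorem 2), and an estimator tuned to the law attains it (Theorem 1). There is no restriction on the dependence between the sites or on the number of rounds.
2. **Event logs.** For a fixed number of blocks with joint density bounded above and below, additive adjustment is exactly optimal when passes times memory is $o(n)$ (Theorem 3). For finite-valued records, any further gain is at most proportional to the bits per unit.

The main step is a direct-sum inequality for Fisher information (Lemma 3). It turns any protocol on $n$ units into a protocol on one unit, with at most $1/n$ of the cost and at least $1/n$ of the information.

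Section 2 gives the setting and related work. Section 3 treats two sites, Section 4 treats event logs, and Section 5 concludes. Proofs are in the appendices.

## 2 Problem setting and related work

### 2.1 Count and ratio metrics

The observations $O_1,\dots,O_n$ are i.i.d. from a law $P$ on a standard Borel space. Each contains a treatment $T\sim\mathrm{Bernoulli}(p)$ with known $p\in(0,1)$, a numerator $Y$, a denominator $Z$, and covariates $W$ independent of $T$. We assume that $Y$ and $Z$ have finite variance and that $E[Z\mid T]>0$. The estimand is
$$\theta(P)=r_1-r_0,\qquad r_w=\frac{E[Y\mid T=w]}{E[Z\mid T=w]}.$$
A count metric has $Z\equiv1$. The stable denominator assumption puts $Z$ among the components of $W$.

Write $\|\cdot\|$ for the $L^2$ norm, and define
$$H=\frac{T-p}{p(1-p)},\qquad \phi=\frac{H\,(Y-r_TZ)}{E[Z\mid T]},\qquad \mathcal T=\{h\text{ bounded}: Eh=0,\ E[Hh\mid W]=0\}.$$
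Here $\phi$ is the influence function of the unadjusted estimator $\hat\theta_{\rm DiM}$. For $h\in\mathcal T$ and small $t$, the law $(1+th)P$ is again in the model, and
$$\theta\big((1+th)P\big)=\theta(P)+t\,E[\phi h]+o(t).\tag{1}$$
The usual efficiency bound, which the estimators of Jin and Ba attain, is
$$V_\infty=\sup_{h\in\mathcal T}\frac{E[\phi h]^2}{\|h\|^2}=\min_g\mathrm{Var}\big(\phi-Hg(W)\big).$$

Let $P_{n,h}=(1+h/\sqrt n)P$. We measure a sequence of estimators by
$$\mathrm{Risk}(\hat\theta)=\sup_{h\in\mathcal T,\ M>0}\ \liminf_{n\to\infty}\ \sup_{|t|\le1}\ E_{P_{n,th}}\min\big\{n(\hat\theta-\theta(P_{n,th}))^2,\,M\big\}.$$
Call $\hat\theta$ *regular with variance $v$* if $\sqrt n(\hat\theta-\theta(P_{n,t_nh}))\to N(0,v)$ in law under $P_{n,t_nh}$, for every $h\in\mathcal T$ and every bounded sequence $t_n$. Such an estimator has risk $v$.

### 2.2 Communication budgets

Write $O=(A,B)$. Site 1 holds $A^n=(A_1,\dots,A_n)$ and site 2 holds $B^n$. In an experiment both sites know $T$, and each of $Y$ and $Z$ is a sum of square-integrable contributions from the two sites. A typical split is $A=(T,X)$ and $B=(T,Z,Y)$.

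In a *protocol*, the sites have private randomness and a shared seed, all independent of the data, and send a bounded number of bits. The seed and the previous bits determine who speaks next and when to stop. The *transcript* $\Pi$ consists of the seed and the bits. Site 2 reports an estimate that is a function of $(\Pi,B^n)$. Computation is unrestricted.

A protocol is *one-way* if only site 1 speaks, and *interactive* if there is no restriction. We fix either class; the general results hold for each. A sequence of protocols has *rate $R$* if it sends at most $nR+o(n)$ bits.

We use two standard facts. Given the seed and the data, the probability of a transcript factors as
$$\alpha(\Pi,A^n)\,\beta(\Pi,B^n).\tag{2}$$
If at most $N$ bits are sent, then, with mutual information measured in bits,
$$I(A^n;\Pi\mid B^n)+I(B^n;\Pi\mid A^n)\le N.\tag{3}$$
Indeed, by the chain rule each bit adds at most one to one term and nothing to the other.

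### 2.3 Related work

Without a budget, efficient adjustment is well understood (Hahn, 1998; Lin, 2013; Jin and Ba, 2021). Lin and Crespo (2024) add a linear function of in-experiment covariates to a pre-experiment prediction, partly for computational reasons.

Estimation from two separately held, dependent sources is a classical problem in information theory. Zhang and Berger (1988) and Han and Amari (1995) constructed estimators from compressed data, and our procedure follows their pattern. Ahlswede and Burnashev (1990) characterized a one-way minimax risk by a limit over growing blocks of observations. Amari (1989) studied rate zero and the information in the marginal empirical distributions. See Han and Amari (1998) for a survey, and Amari (2011) for the binary case. To our knowledge, no matching single-letter converse at positive rates was known for general joint laws.

The closest converse is due to Hadar et al. (2019). They find the worst-case constant for interactive estimation of a binary or Gaussian correlation from unlimited samples, and bound the local risk up to a factor depending on the correlation. They also recover the gap-Hamming lower bound of Chakrabarti and Regev (2012). A separate literature gives each machine complete observations on different units (Zhang et al., 2013; Barnes et al., 2020), so no join is needed there.

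The way we embed one unit among $n$, and the compression of many runs of a protocol, come from information complexity (Ma and Ishwar, 2011; Barak et al., 2013; Braverman and Rao, 2014). Our addition is that this embedding makes certain regression residuals exactly orthogonal, which yields the sharp converse.

## 3 Variance reduction with two sites

An average of $a(A_i)+b(B_i)$ costs almost nothing to compute, because site 1 sends a single number. More averages become available if the sites first exchange a little information $U_i$ about each unit. We show that this scheme is optimal.

Lemmas 1–3 and Theorems 1–2 use none of the experimental structure. They hold for any law of $(A,B)$, any linear space $\mathcal T$ of bounded mean-zero functions, and any functional satisfying (1) with $\phi\in L^2(P)$.

### 3.1 Estimation procedure

Consider a protocol run on one unit, with transcript $U$. Its *information cost* is
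$$C(U)=I(A;U\mid B)+I(B;U\mid A).$$
Let $\mathcal A_U$ be the space of functions $a(A,U)+b(B,U)$ with $a,b$ bounded. Let $\mathrm{proj}_U$ be the orthogonal projection onto its closure in $L^2$. Define
$$\mathcal I_R(h)=\lim_{\varepsilon\downarrow0}\ \sup_{U:\ C(U)\le R+\varepsilon}\|\mathrm{proj}_Uh\|^2,\qquad V(R)=\sup_{h\in\mathcal T}\frac{E[\phi h]^2}{\mathcal I_R(h)},\tag{4}$$
where $U$ ranges over single-unit protocols of the chosen class and $0/0=0$.

The first lemma supplies an approximate influence function that the two sites can average.

**Lemma 1.** *If $V(R)<\infty$, then for every $\varepsilon>0$ there are $U$ and $\psi\in\mathcal A_U$ with $C(U)\le R+\varepsilon$, $E\psi=0$, $E\psi^2\le V(R)$, and*
$$|E[(\psi-\phi)h]|\le\varepsilon\|h\|\quad\text{for all }h\in\mathcal T.$$

The second is a form of the compression theorem of Braverman and Rao (2014). We include a proof because our inputs need not be discrete.

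**Lemma 2.** *Fix $U$ and $\varepsilon>0$. For large $n$, a protocol of the same class with at most $n(C(U)+\varepsilon)$ bits gives both sites the transcripts $U_1,\dots,U_n$ of independent runs on the $n$ units, except on an event whose $P$-probability tends to zero. If $P$ has finite support, the same protocol works for all laws on that support in a neighborhood of $P$.*

> **Algorithm 1: Variance reduction under a budget**
>
> 1. Input: $U$ and $\psi=a+b$ from Lemma 1, computed at a reference law $P$.
> 2. Generate $U_1,\dots,U_n$ by Lemma 2.
> 3. Site 1 sends $\sum_i a(A_i,U_i)$, rounded to an integer.
> 4. Site 2 adds $\sum_i b(B_i,U_i)$, divides by $n$, adds $\theta(P)$, and reports the result.

### 3.2 Asymptotic inference

**Theorem 1 (Attainment).** *Let $R\ge0$ and $V(R)<\infty$. Algorithm 1, tuned at $P$ with $\varepsilon=\varepsilon_n\to0$ slowly enough, has rate $R$ and is regular with variance $V(R)$.*

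For finite-valued records, the reference law can be learned from a pilot sample.

**Proposition 1 (Unknown law).** *Let $O$ take values in a known finite set, and let $\mathcal P$ be the laws of the experimental model in Section 2 that charge every point. Suppose both sites know an estimate $\hat P\in\mathcal P$, independent of the $n$ units, with $\hat P-P=o_P(n^{-1/4})$. For all $R\ge0$ and $\varepsilon>0$, one procedure using at most $n(R+\varepsilon)$ bits returns $(\hat\theta,\hat\sigma)$ such that, for every $P\in\mathcal P$ with $V_\infty>0$,*
$$\sqrt n(\hat\theta-\theta(P))/\hat\sigma\to N(0,1),\qquad P\big(\hat\sigma^2\le V(R)+\varepsilon\big)\to1.$$

Thus $\hat\theta\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ is an asymptotically valid interval. A preliminary exchange of the records of $n^{2/3}$ additional units provides $\hat P$ at a cost of $o(n)$ bits.

### 3.3 Optimality

**Theorem 2 (Efficiency bound).** *For every $R\ge0$, every estimator computed by protocols of rate $R$ has $\mathrm{Risk}(\hat\theta)\ge V(R)$. This holds even if the protocols are designed with knowledge of $P$.*

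The difficulty is that a message may depend on all units at once. A few bits can reveal a sum over the sample almost exactly. Given the transcript, the units are therefore dependent, and the information they carry cannot simply be added up. The next lemma handles this dependence with no loss in the constant.

**Lemma 3 (Direct sum for Fisher information).** *For every protocol that sends at most $N$ bits about $n$ units, there is a single-unit protocol $U$ of the same class with $C(U)\le N/n$ and the following property. For every mean-zero $h\in L^2(P)$ and every $F=F_1(\Pi,A^n)+F_2(\Pi,B^n)$ with $F_1,F_2\in L^2$,*
$$\Big|E\Big[F\cdot\frac1{\sqrt n}\sum_{i=1}^nh(O_i)\Big]\Big|\le\|F\|\,\|\mathrm{proj}_Uh\|.$$

The proof conditions on site 1's data before unit $i$ and site 2's data after it. It then removes from $h(O_i)$ its best additive approximation. The residual is orthogonal to later units because of what site 1 sees, and to earlier units because of what site 2 sees.

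### 3.4 Special cases: explicit tradeoffs

Let $\mathrm{ent}(m)$ be the entropy in bits of a random sign with mean $m$. For $|\rho|<1$, put $c_\rho(m)=\mathrm{ent}(\rho m)-\mathrm{ent}(m)$.

**Proposition 2.** *Consider one-way protocols.*

*(a) Let $A,B$ be uniform signs with unknown correlation $\theta=\rho$. For $0<R\le\mathrm{ent}(\rho)$,*
$$V(R)=\frac{1-\rho^2}{m^2},\qquad\text{where } m\in(0,1]\text{ solves }c_\rho(m)=R.$$

*(b) Consider a count metric with $p=1/2$. Let $W=(W^1,W^2)$ be independent uniform signs, and let $Y$ be a sign with $E[Y\mid W,T]=\rho W^1W^2$. If $A=(T,W^1)$ and $B=(T,W^2,Y)$, then $V(R)=4/\Gamma(R)$, where*
$$\Gamma(R)=\max\Big\{E\frac1{1-\rho^2m^2}:\ m\text{ a random variable in }[0,1],\ Ec_\rho(m)\le R\Big\}.$$

Part (a) is the classical binary example of multiterminal estimation. In part (b), the variance falls from the unadjusted value $4$ at $R=0$ to $V_\infty=4(1-\rho^2)$ at $R=\mathrm{ent}(\rho)$.

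## 4 Variance reduction for event logs

Now let $O=(T,O^1,\dots,O^K)$ with $K\ge2$ fixed. The record $O^k$ contains covariates $W^k$ and square-integrable contributions $Y^k,Z^k$, with
$$W=(W^1,\dots,W^K),\qquad Y=\sum_kY^k,\qquad Z=\sum_kZ^k.$$
Block $k$ of the log holds $(i,T_i,O_i^k)$ for all $i$. A block may be a time slot, a daily partition, or a table of user attributes.

An algorithm reads the blocks in order, in $\ell$ passes, with free access to a random seed. It may do anything within a block, but carries at most $s$ bits from one block to the next. This includes every streaming algorithm with $s$ bits of memory. Its *rate* is $R$ if $\ell s\le nR+o(n)$.

**Assumption 1.** For some $\Lambda<\infty$ and each arm $w$, the law of $(O^1,\dots,O^K)$ given $T=w$ has a density in $[1/\Lambda,\Lambda]$ with respect to a product probability measure $\mu_w$.

For finite-valued records, this says only that every combination of possible records can occur.

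### 4.1 Estimation procedure

The additive adjustment is
$$\hat\theta_{\rm add}=\hat\theta_{\rm DiM}-\frac1n\sum_{k=1}^K\sum_{i=1}^nH_i\,g_k(W_i^k),$$
where the $g_k$ attain
$$V_{\rm add}=\min_{g_1,\dots,g_K}\mathrm{Var}\Big(\phi-H\sum_kg_k(W^k)\Big).$$
It needs one pass and a few running sums, each rounded to $O(\log n)$ bits. By the delta method it is regular with variance $V_{\rm add}$.

For finite-valued records, the $g_k$ need not be known. Keep each block's counts by arm, retain the full records of $\lceil\sqrt n\rceil$ units, and fit the $g_k$ on those units by least squares. Each coefficient multiplies an average of order $n^{-1/2}$, so consistency of the fit suffices.

### 4.2 Optimality

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) Every algorithm with $\ell s=o(n)$ has $\mathrm{Risk}(\hat\theta)\ge V_{\rm add}$.*

*(b) Suppose also that the records are finite-valued and $0<V_\infty<V_{\rm add}$. There are $c_1,c_2>0$, depending on $P$, such that for all small $R$ the least risk at rate $R$ lies in $[V_{\rm add}-c_2R,\ V_{\rm add}-c_1R]$.*

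Nonlinear modeling within a block is therefore free, while any first-order gain from interactions between blocks requires $\ell s$ of order $n$. The upper bound in (b) comes from retaining a subsample of units. At small rates, no sketch improves on the gain from subsampling by more than a constant factor.

Some condition on the joint law is needed to exclude arithmetic shortcuts. Let $A$ be uniform on $\mathbb R/\mathbb Z$ and $B=A+\sqrt2\,\xi$, with $\xi$ an independent bit. Then $\xi$ is uncorrelated with every $a(A)+b(B)$. Yet $O(\log n)$ bits of $\sum_iA_i$ and $\sum_iB_i$ determine $\sum_i\xi_i$. Theorems 1 and 2 cover such laws as well.

### 4.3 Special case: linear adjustment

Suppose each $W^k$ records either no event or one event from a finite list of types. An additive function is then an affine function of the event indicators. So, under Assumption 1, linear regression adjustment is exactly optimal among algorithms with $\ell s=o(n)$.

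Suppose further that, given $T$, the records are exchangeable within the pre-experiment period and within the experiment period. Averaging an optimal adjustment over permutations cannot increase its variance. The optimum is then linear in each period's event counts. This is multivariate CUPED with separate regressions in the two arms or, for ratio metrics, the linear method of Jin and Ba. It remains optimal however nonlinear the true regression is.

## 5 Conclusions

For two sites, the efficiency bound under a communication budget has the classical form, with $\mathcal I_R(h)$ in place of the Fisher information $\|h\|^2$. For logs satisfying Assumption 1, additive adjustment is optimal when passes times memory is sublinear.

Several questions remain. We do not determine the exact bound at positive rates for three or more blocks, or when both sites report to a third party. Formula (4) may be hard to evaluate, especially with interaction. Finally, our asymptotics fix the law and the number of blocks, and do not cover dimensions that grow with $n$.

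## Appendix A. Proof of the lower bound for two sites

### A.1 Proof of Lemma 3

Put $h_i=h(O_i)$ and $U_i=(\Pi,A_{<i},B_{>i})$. Let $e_i$ be the residual of $h_i$ after projection onto the closure of the functions $a(A_i,U_i)+b(B_i,U_i)$. Then $e_i$ is a function of $(A_i,B_i,U_i)$, and
$$E[e_i\mid A_i,U_i]=E[e_i\mid B_i,U_i]=0.$$

**Step 1: Conditional independence.** By (2) and independence of the units, the law of $(A_i,B_i,A_{>i},B_{<i})$ given $U_i$ is proportional to
$$P(da_i,db_i)\cdot\Big[\alpha(\Pi,a^n)\prod_{j>i}P(da_j\mid b_j)\Big]\cdot\Big[\beta(\Pi,b^n)\prod_{j<i}P(db_j\mid a_j)\Big].$$
Among the free variables, the first bracket involves only $(a_i,a_{>i})$ and the second only $(b_i,b_{<i})$. Hence $A_{>i}$ is independent of $B_i$ given $(A_i,U_i)$, and $B_{<i}$ is independent of $A_i$ given $(B_i,U_i)$. It follows that
$$E[e_i\mid\Pi,A^n,B_{>i}]=0,\qquad E[e_i\mid\Pi,B^n,A_{<i}]=0.\tag{5}$$

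**Step 2: Orthogonality.** For $j>i$, both $h_j$ and $e_j$ are functions of $(\Pi,A^n,B_{>i})$. For $j<i$, both are functions of $(\Pi,B^n,A_{<i})$. By (5), $e_i$ is orthogonal to $h_j$ and $e_j$ for every $j\ne i$. It is also orthogonal to $F_1$ and $F_2$. Therefore
$$E\Big[F\sum_ih_i\Big]=E\Big[F\sum_i(h_i-e_i)\Big].$$
The $h_i$ are independent and centered, so the variables $h_i-e_i$ are pairwise orthogonal. By Cauchy–Schwarz,
$$E\Big[F\sum_ih_i\Big]^2\le\|F\|^2\sum_i\|h_i-e_i\|^2.\tag{6}$$

**Step 3: The single-unit protocol.** The shared seed draws a uniform index $J$, independent variables $A_{<J}$ and $B_{>J}$ from their marginal laws, and the seed of the original protocol. The real unit is placed in position $J$. Site 1 privately draws $A_j$ given $B_j$ for $j>J$. Site 2 privately draws $B_j$ given $A_j$ for $j<J$. They then run the original protocol.

This is a protocol of the same class, with transcript $U=(J,U_J)$. Conditioning on $J$ gives
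$$\|\mathrm{proj}_Uh\|^2=\frac1n\sum_i\|h_i-e_i\|^2,$$
so (6) is the required inequality. By independence of the units,
$$I(A_i;U_i\mid B_i)\le I(A_i;\Pi,A_{<i},B_{-i}\mid B_i)=I(A_i;\Pi\mid A_{<i},B^n).$$
Symmetrically, $I(B_i;U_i\mid A_i)\le I(B_i;\Pi\mid B_{>i},A^n)$. Average over $i$ and apply the chain rule and (3). This gives $C(U)\le N/n$. ∎

### A.2 Two technical lemmas

**Lemma 4.** *Let $|dQ/dP-1|\le\eta\le1/2$, let $h$ be bounded, and put $h'=h\,dP/dQ$. For every single-unit protocol,*
$$C_P(U)\le\frac{C_Q(U)}{1-\eta},\qquad \|\mathrm{proj}^Q_Uh'\|_Q^2\le\|\mathrm{proj}^P_Uh\|_P^2+7\eta\|h\|_\infty^2.$$

*Proof.* The information $I(A;U\mid B)$ is the minimum, over kernels $\kappa$, of the expected divergence of the law of $U$ given $(A,B)$ from $\kappa(\cdot\mid B)$. The integrand is nonnegative and does not depend on the input law. The same holds with $A,B$ interchanged, and the first claim follows.

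For the second claim, write a squared projection as a squared norm minus a squared distance. We have $\|h'\|_Q^2\le(1+2\eta)\|h\|_P^2$. Also
$$\mathrm{dist}_Q(h',\mathcal A_U)^2\ge(1-\eta)\big(\mathrm{dist}_P(h,\mathcal A_U)-2\eta\|h\|_\infty\big)_+^2\ge\mathrm{dist}_P(h,\mathcal A_U)^2-5\eta\|h\|_\infty^2.$$
Subtracting proves the claim. ∎

**Lemma 5.** *Fix $h\in\mathcal T$, and let $J_n(t)$ be the Fisher information about $t$ in $\hat\theta$ under $Q=P_{n,th}$. With $h'=h\,dP/dQ$,*
$$J_n(t)=\Big\|E_Q\Big[\frac1{\sqrt n}\sum_ih'(O_i)\,\Big|\,\hat\theta\Big]\Big\|_Q^2.\tag{7}$$
*If $\limsup_n\sup_{|t|\le c}J_n(t)\le J$ for every $c$, then $\mathrm{Risk}(\hat\theta)\ge E[\phi h]^2/J$.*

*Proof.* The likelihood ratio of $\hat\theta$ is $E_P[\prod_i(1+th(O_i)/\sqrt n)\mid\hat\theta]$. For each large $n$, this is a polynomial in $t$ with bounded coefficients, bounded away from zero on $[-c,c]$. Differentiation gives (7), and the van Trees inequality applies (Gill and Levit, 1995).

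Put $d=E[\phi h]$. The prior density $c^{-1}\cos^2(\pi t/2c)$ on $[-c,c]$ has Fisher information $\pi^2/c^2$. So every function of $\hat\theta$ estimates $td$ with Bayes squared error at least
$$\frac{d^2}{\sup_{|t|\le c}J_n(t)+\pi^2/c^2}.$$
Apply this to $\sqrt n(\hat\theta-\theta(P))$ clipped to $[-c|d|,c|d|]$. Its squared error is at most the unclipped squared error, and at most $4c^2d^2$. By (1), $\sqrt n(\theta(P_{n,th})-\theta(P))\to td$ uniformly on $[-c,c]$. Using the direction $ch$ in the definition of risk gives $\mathrm{Risk}(\hat\theta)\ge d^2/(J+\pi^2/c^2)$. Let $c\to\infty$. ∎

### A.3 Proof of Theorem 2

Fix $h\in\mathcal T$ and $c>0$, and let $Q=P_{n,th}$ with $|t|\le c$. Let $F$ be the conditional expectation in (7). It is a function of $(\Pi,B^n)$. Lemma 3, applied under $Q$, gives a protocol $U$ with
$$C_Q(U)\le R+o(1),\qquad J_n(t)\le\|\mathrm{proj}^Q_Uh'\|_Q^2.$$
By Lemma 4, $C_P(U)\le R+o(1)$ and $J_n(t)\le\|\mathrm{proj}^P_Uh\|^2+o(1)$, uniformly in $t$. Thus Lemma 5 applies with $J=\mathcal I_R(h)$. Take the supremum over $h$. ∎

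## Appendix B. Proofs of attainment

### B.1 Proof of Lemma 1

Consider all pairs $(U,\psi)$ with $C(U)\le R+\varepsilon$, $\psi\in\mathcal A_U$, $E\psi=0$ and $E\psi^2\le V(R)$. Let $\mathcal C$ be the set of projections of $E[\psi\mid O]$ onto the closure $\overline{\mathcal T}$.

The set $\mathcal C$ is bounded. It is also convex: if a shared coin chooses between two pairs, then $C(U)$, $E\psi^2$ and $E[\psi\mid O]$ are all averaged. For $h\in\mathcal T$, the function $\mathrm{proj}_Uh$ has mean zero, so
$$\sup_{f\in\mathcal C}E[fh]=\sqrt{V(R)}\sup_{C(U)\le R+\varepsilon}\|\mathrm{proj}_Uh\|\ge\sqrt{V(R)\,\mathcal I_R(h)}\ge E[\phi h].$$
By continuity, the inequality between the outer terms extends to $h\in\overline{\mathcal T}$. The separation theorem now shows that the projection of $\phi$ onto $\overline{\mathcal T}$ lies in the closure of $\mathcal C$. ∎

### B.2 Proof of Lemma 2

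Give each unit an independent seed. By inserting blanks, write the single-unit protocol as a fixed number of alternating messages from a finite alphabet $\mathcal M$.

Consider a message $M$ from site 1, with previous transcript $U'$. Let $q(\cdot\mid A,U')$ be its law and $\bar q(\cdot\mid B,U')$ its conditional law given the receiver's view. Put
$$I=E\log_2\frac{q(M\mid A,U')}{\bar q(M\mid B,U')}=I(A;M\mid B,U').$$
The logarithm is integrable because $\mathcal M$ is finite. Messages from site 2 are treated symmetrically. By the chain rule, these quantities $I$ sum to $C(U)$.

Let $q_n,\bar q_n$ be the corresponding product laws on $\mathcal M^n$, and fix $\delta>0$. The shared seed supplies i.i.d. uniform points $(x_j,u_j)\in\mathcal M^n\times[0,1]$. Each has an independent uniform label of $\lceil n(I+2\delta)\rceil$ bits.

The sender finds the first $j^*$ with $u_{j^*}<q_n(x_{j^*})$ and sends its label. Then $x_{j^*}$ has law $q_n$ exactly. The receiver searches for that label in the list
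$$\big\{j\le n|\mathcal M|^n:\ u_j<2^{n(I+\delta)}\bar q_n(x_j)\big\}.$$
There are three ways to fail.

- The index $j^*$ exceeds $n|\mathcal M|^n$. This has probability at most $e^{-n}$.
- The ratio $q_n(x_{j^*})/\bar q_n(x_{j^*})$ exceeds $2^{n(I+\delta)}$. This has probability $o(1)$ by the law of large numbers.
- Another listed index has the same label. The list has expected size at most $n2^{n(I+\delta)}$, so this has probability at most $n2^{-n\delta}$.

Couple the protocol with the ideal one in which the receiver always obtains $x_{j^*}$. A union bound over the messages, with $\delta$ small, proves the first claim.

For finite support, keep $\bar q$ fixed. The mean of $\log_2(q/\bar q)$ is continuous in the input law, so it stays below $I+\delta$ near $P$. The same argument then applies. ∎

### B.3 Proof of Theorem 1

Apply Lemma 1 along a sequence $\varepsilon\to0$, and pass to a subsequence on which $E\psi^2\to v\le V(R)$. Move along it slowly enough with $n$ that the chosen $\psi_n=a_n+b_n$ satisfies $\|a_n\|_\infty+\|b_n\|_\infty=o(\sqrt n)$, the protocol sends at most $nR+o(n)$ bits, and its failure probability under $P$ tends to zero.

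Fix $h\in\mathcal T$ and a bounded sequence $t_n$. The likelihood ratio of the sample under $P_{n,t_nh}$ has second moment at most $\exp(t_n^2\|h\|^2)$. So the failure probability also tends to zero under this law.

Outside the failure event,
$$\hat\theta=\theta(P)+\frac1n\sum_i\psi_n(O_i,U_i)+O(1/n).$$
The summands are i.i.d. and bounded by $o(\sqrt n)$. Their mean is $t_n(E[\phi h]+o(1))/\sqrt n$ and their variance is $v+o(1)$. The Lindeberg theorem and (1) show that $\hat\theta$ is regular with variance $v$. Theorem 2 forces $v=V(R)$. ∎

### B.4 Proof of Proposition 1

We use subscripts to show dependence on the law. Note that $V_P(R)\le E\phi^2<\infty$, because $\phi$ is a sum of functions held at the two sites.

**Step 1: A scheme for each neighborhood.** Fix $P_0\in\mathcal P$, and take $(U,\psi)$ from Lemma 1 at $P_0$ with accuracy $\eta$. The function $f=E[\psi\mid O]$ does not depend on the input law. For $Q\in\mathcal P$, let $d_Q$ be the $L^2(Q)$ projection of $\phi_Q-f$ onto the span of $\mathcal T_Q$ and the constants. It is continuous in $Q$, and $\|d_{P_0}\|\le\eta$.

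Extend the protocol so that site 1 also sends $A$ when a shared $\mathrm{Bernoulli}(\eta)$ coin $\xi$ equals one. This adds $O(\eta)$ to the cost. The function
$$\psi_Q=\psi+\xi\,d_Q(O)/\eta$$
is additive for the extended protocol, and the added term has norm at most $\sqrt\eta$ at $P_0$. Since $dP/dQ-1\in\mathcal T_Q$, we have
$$E_P\psi_Q=E_P\phi_Q\quad\text{for all }P,Q\in\mathcal P.\tag{8}$$

The map $P\mapsto V_P(R)$ is lower semicontinuous. To see this, take $h\in\mathcal T_{P_0}$, note that $h\,dP_0/dP\in\mathcal T_P$, and apply Lemma 4 to the ratio in (4).

Hence, for small $\eta$, there is a neighborhood of $P_0$ with two properties. First, $E_Q\psi_Q^2\le V_P(R)+\varepsilon$ for all $P,Q$ in it. Second, Lemma 2 succeeds throughout it with $n(R+\varepsilon/2)$ bits.

**Step 2: Choosing a scheme.** Take a locally finite Borel partition of $\mathcal P$ in which the closure of each cell lies in one such neighborhood. Run the scheme of the cell containing $\hat P$, stopping if the budget would be exceeded. Report
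$$\hat\theta=\theta(\hat P)+\frac1n\sum_i\psi_{\hat P}(O_i,U_i),\qquad\hat\sigma^2=E_{\hat P}\psi_{\hat P}^2,$$
with rounding as in Algorithm 1.

With probability tending to one, the chosen cell is one of finitely many whose closures contain $P$. This gives the bound on $\hat\sigma^2$. By (8) and Taylor's theorem, the conditional bias is $O(\|\hat P-P\|^2)=o_P(n^{-1/2})$. The summands are uniformly bounded, and their conditional variance is $\hat\sigma^2+o_P(1)$. Finally, (8) implies that $\hat\sigma^2$ is at least the unconstrained bound at $\hat P$, which converges to $V_\infty>0$. The central limit theorem, conditional on $\hat P$, completes the proof. ∎

## Appendix C. Proof of Proposition 2

**(a)** Here $\mathcal T$ is spanned by $h=(AB-\rho)/(1-\rho^2)$, and $E[\phi h]=1$. Put $m=E[A\mid U]$. For a one-way protocol,
$$C(U)=I(A;U)-I(B;U)=Ec_\rho(m).$$
Given $U$, the pair $(A,B)$ has mass function $q(a,b)=(1+ma)(1+\rho ab)/4$. If $|m|<1$, the orthogonal complement of the additive functions in $L^2(q)$ is spanned by $ab/q(a,b)$. So the squared distance of $AB$ from the additive functions is
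$$\frac{16}{\sum_{a,b}1/q(a,b)}=(1-m^2)(1-\rho^2).$$
The right side is also correct when $|m|=1$. Therefore $\|\mathrm{proj}_Uh\|^2=Em^2/(1-\rho^2)$.

The series
$$c_\rho(m)=\frac1{\ln2}\sum_{j\ge1}\frac{(1-\rho^{2j})\,m^{2j}}{2j(2j-1)}$$
is increasing and convex in $m^2$. By Jensen's inequality, constant $|m|$ is optimal. It is realized by sending a sign with conditional mean $mA$.

**(b)** Take $h=H(Y-\rho W^1W^2)\in\mathcal T$. Then $E[\phi h]=\|h\|^2=4(1-\rho^2)$.

Put $D=YW^2$ and $m=E[W^1\mid U,T]$. The sign $D$ has conditional mean $\rho W^1$, and $W^2$ is independent of $(W^1,D,T,U)$. As in (a), $C(U)=Ec_\rho(m)$. The variable
$$h-E[h\mid B,U]=-\rho HW^2\big(W^1-E[W^1\mid D,T,U]\big)$$
also has mean zero given $(A,U)$, so it equals $h-\mathrm{proj}_Uh$. Bayes' rule gives
$$E\,\mathrm{Var}(W^1\mid D,T,U)=E\frac{(1-m^2)(1-\rho^2)}{1-\rho^2m^2}.$$
Hence
$$\|\mathrm{proj}_Uh\|^2=4(1-\rho^2)^2\,E\frac1{1-\rho^2m^2}.$$
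By weak compactness of the laws on $[0,1]$, the maximum $\Gamma(R)$ is attained and is right-continuous in $R$. Thus $V(R)\ge4/\Gamma(R)$.

Conversely, draw $m$ from a maximizing law using the seed. Let site 1 send a sign $M$ with conditional mean $mW^1$, and set
$$\psi=\frac{H\,(Y-\rho\,mMW^2)}{\Gamma(R)\,(1-\rho^2m^2)}.$$
Then $\psi\in\mathcal A_U$, $E\psi^2=4/\Gamma(R)$, and $E[\psi\mid O]=\phi-Hg(W)$ for some $g$. For every $h\in\mathcal T$ we get $|E[\phi h]|=|E[\psi h]|\le\|\psi\|\,\|\mathrm{proj}_Uh\|$. So $V(R)\le4/\Gamma(R)$. ∎

## Appendix D. Proof of Theorem 3

Let $\mathcal A$ be the space of sums $\sum_ka_k(T,O^k)$ with square-integrable terms. It is closed, because Assumption 1 makes the norm in each arm equivalent to that of a product measure. Write $h_0$ for the projection of $h$ onto $\mathcal A$. Below, $L$ denotes constants depending only on $K$ and $\Lambda$.

For $1\le k<K$, *cut $k$* is the split $A=(T,O^{\le k})$, $B=(T,O^{>k})$. At each cut, the algorithm induces an interactive protocol with at most $2\ell s$ bits in which site 2 reports.

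**Step 1: Decomposing a score.** We claim that every bounded mean-zero $h$ can be written as $h_0+\sum_{k<K}h_k$, where $\|h_k\|_\infty\le L\|h\|_\infty$ and
$$E[h_k\mid A]=E[h_k\mid B]=0\quad\text{at cut }k.\tag{9}$$

Work within one arm, with density $\lambda$ relative to the product measure $\mu$. Write $h_0=\sum_ka_k$, with $a_2,\dots,a_K$ centered under $\mu$. Then
$$\sum_k\|a_k\|_\mu^2=\|h_0\|_\mu^2\le\Lambda\|h\|_\infty^2.$$
The normal equations give $a_k=E[h-\sum_{j\ne k}a_j\mid O^k]$. Conditional densities are at most $\Lambda^2$, so $\|a_k\|_\infty\le L\|h\|_\infty$.

The bounded function $f=(h-h_0)\lambda$ satisfies $E_\mu[f\mid O^k]=0$ for every $k$. Its Hoeffding decomposition under $\mu$ is therefore $\sum_{|S|\ge2}f_S$. Put
$$h_k=\lambda^{-1}\sum_{|S|\ge2,\ \min S=k}f_S.$$
Each such $S$ meets both sides of cut $k$, and $f_S$ integrates to zero in every coordinate in $S$. This proves (9).

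**Step 2: The cost of a pure interaction.** At cut $k$, we claim that every single-unit protocol satisfies
$$\|\mathrm{proj}_Uh_k\|^2\le16\Lambda^4\|h_k\|_\infty^2\,C(U).\tag{10}$$

Take $\psi=a+b\in\mathcal A_U$. Moving a function of $(T,U)$ from $b$ to $a$, assume $E[b\mid T,U]=0$. Given $(T,U)$, let $\nu$ be the probability measure for $O^{>k}$ proportional to $\beta\,d\mu$, with $\beta$ as in (2).

The law of $O^{>k}$ given $(A,U)$ has $\nu$-density in $[\Lambda^{-2},\Lambda^2]$. By averaging, so does its law given $(T,U)$. Hence
$$\|b\|^2=E\,\mathrm{Var}(b\mid T,U)\le\Lambda^4E\,\mathrm{Var}(b\mid A,U)=\Lambda^4E\,\mathrm{Var}(\psi\mid A,U)\le\Lambda^4\|\psi\|^2.$$
So $\|a\|$ and $\|b\|$ are both at most $2\Lambda^2\|\psi\|$. By (9) and Pinsker's inequality,
$$\|E[h_k\mid A,U]\|^2\le2\|h_k\|_\infty^2\,I(B;U\mid A),$$
and the same holds with $A,B$ interchanged. Cauchy–Schwarz now gives
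$$|E[\psi h_k]|\le4\Lambda^2\|\psi\|\,\|h_k\|_\infty\sqrt{C(U)},$$
which is (10).

**Step 3: Information in the output.** Put $G_k=n^{-1/2}\sum_ih_k(O_i)$ for $0\le k<K$. Let $\mathcal E$ be the span of $G_0$ and the square-integrable functions of $\hat\theta$.

At every cut, each element of $\mathcal E$ has the form required in Lemma 3. By that lemma and (10), for $k\ge1$ the projection of $G_k$ onto $\mathcal E$ has squared norm at most $L\|h\|_\infty^2\ell s/n$. Moreover, $G_0$ belongs to $\mathcal E$ and is orthogonal to every other $G_k$. Consequently,
$$\Big\|E\Big[\sum_kG_k\,\Big|\,\hat\theta\Big]\Big\|^2\le\Big\|\mathrm{proj}_{\mathcal E}\sum_kG_k\Big\|^2\le\|h_0\|^2+L\|h\|_\infty^2\frac{\ell s}n.$$

Now fix $h\in\mathcal T$, and apply this bound under $Q=P_{n,th}$ to $h'=h\,dP/dQ$. For large $n$, $Q$ satisfies Assumption 1 with $2\Lambda$. The computation in Lemma 4, with $\mathcal A$ in place of $\mathcal A_U$, bounds the first term by $\|h_0\|^2+o(1)$. Lemma 5 then shows that every algorithm of rate $R$ satisfies
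$$\mathrm{Risk}(\hat\theta)\ge\sup_{h\in\mathcal T}\frac{E[\phi h]^2}{\|h_0\|^2+L\|h\|_\infty^2R}.\tag{11}$$

**Step 4: Identifying the bound.** Let $\psi$ be the projection of $\phi$ onto the closure of $\{h_0:h\in\mathcal T\}$. Since $\phi\in\mathcal A$, for every $h\in\mathcal T$,
$$E[\phi h]=E[\phi h_0]=E[\psi h_0]=E[\psi h].$$
At $R=0$, the right side of (11) is therefore $\|\psi\|^2$.

For bounded $f$, the function $f-Ef-p(1-p)H\,E[Hf\mid W]$ lies in $\mathcal T$. It follows that every mean-zero function orthogonal to $\mathcal T$ has the form $Hg(W)$. Thus $\psi=\phi-Hg(W)$, with $Hg(W)\in\mathcal A$.

In the treated arm, $g(W)$ is then a sum of functions of the separate records, $\mu_1$-almost surely. Conditioning on $W$ under $\mu_1$ gives $g(W)=\sum_kg_k(W^k)$. Since $W$ is independent of $T$, this holds $P$-almost surely. Hence $\|\psi\|^2\ge V_{\rm add}$, which proves (a).

**Step 5: Finite-valued records.** In finite dimensions, some $h\in\mathcal T$ has $h_0=\psi$. With $c_2=L\|h\|_\infty^2$, (11) gives
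$$\mathrm{Risk}(\hat\theta)\ge\frac{\|\psi\|^4}{\|\psi\|^2+c_2R}\ge V_{\rm add}-c_2R.$$

For the upper bound, let $\mathcal O$ be the set of values of $O$, and retain the full records of a fraction $\gamma=R/\log_2|\mathcal O|$ of the units. Use the efficient adjustment on these units and the additive adjustment on the rest. The two estimators are independent. Their inverse-variance combination is regular with variance
$$\Big(\frac\gamma{V_\infty}+\frac{1-\gamma}{V_{\rm add}}\Big)^{-1}\le V_{\rm add}-\gamma\,(V_{\rm add}-V_\infty).$$
This proves (b). ∎
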